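\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\tbx}{\tilde{\bm{x}}}
\newcommand{\tby}{\tilde{\bm{y}}}
\newcommand{\tbz}{\tilde{\bm{z}}}
\newcommand{\Risk}{\mathrm{R}_{\calU^{-1}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\Rdim}{\mathrm{rdim}_{\calU^{-1}}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Transductive Robust Learning Guarantees}
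\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the realizable and agnostic guarantees of Montasser, Hanneke and Srebro for adversarially robust transductive learning. We derive both of their bounds involving the relaxed robust shattering dimension from one inequality. Its proof negates the test labels, expands a product, and applies the classical Sauer lemma. It needs no robust variant of that lemma, no count of the labelings of the pooled sample, and no covering or disambiguation. It also avoids an invalid step in the original agnostic analysis, and lowers the factor multiplying the optimal robust error from $3$ to $2$.
\end{abstract}

\section{Introduction}

We consider a learner that must label a given batch of test points after an adversary has tampered with them. A training sample and a test sample, each of size $n$, are drawn from a distribution $\calD$. The adversary replaces every instance $x$ in both samples by a point of a prescribed set $\calU(x)$. The learner sees the perturbed instances and the training labels.

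\citet{MHS} analyzed a natural rule for this task: find a predictor in a class $\calH$ that robustly fits the training data and is stable around the test points. Their benchmark is
\[
\OPT_{\calU^{-1}(\calU)}=\inf_{h\in\calH}\ \Pr_{(x,y)\sim\calD}\big[\exists x'\in\calU^{-1}(\calU)(x):h(x')\neq y\big],
\]
where $\calU^{-1}(\calU)(x)$ consists of the instances that have a perturbation in common with $x$. Their error bounds depend on a dimension $d=\Rdim(\calH)$, which can be much smaller than the VC dimension.

The dimension $d$ limits the number of labelings produced by predictors that are robust at \emph{every} point of a sample. An agnostic learner is robust only at most of the points, and such predictors can produce exponentially many labelings even when $d=0$. This is the main obstacle in the analysis.

\paragraph{Main Contributions}
We give one argument for both settings. Informally, let $a_i(h)$ indicate that $h$ is robustly right on the $i$th training example, and let $b_i(h)$ indicate that it is robustly wrong on the $i$th test example. We prove in a few lines that
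\[
\Ex\max_{h\in\calH}\prod_{i=1}^n\big(1-p+p\,a_i(h)+p\,b_i(h)\big)\le (n+1)^d\qquad\text{for all }p\in[0,1].
\]
Markov's inequality then gives the realizable guarantee at $p=1$, and the agnostic guarantee in terms of $d$ at a small value of $p$. The remaining agnostic guarantee, in terms of $\vc(\calH)$, follows from the textbook VC inequality, as it does in the original paper.

\section{Preliminaries}

Fix a non-empty class $\calH\subseteq\{\pm1\}^\calX$, non-empty sets $\calU(x)\subseteq\calX$, and a distribution $\calD$ on $\calX\times\{\pm1\}$. Put $\calU^{-1}(z)=\{x:z\in\calU(x)\}$ and $\calU^{-1}(\calU)(x)=\bigcup_{z\in\calU(x)}\calU^{-1}(z)$. The training sample $(\bx,\by)$ and the test sample $(\tbx,\tby)$ are independent with law $\calD^n$. We write $\bz\in\calU(\bx)$ if $z_i\in\calU(x_i)$ for all $i$. The fraction of indices with $h(x_i)\ne y_i$ is $\err_{\bx,\by}(h)$, and
\[
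\Risk(h;\bz,\by)=\frac1n\big|\{i: h\not\equiv y_i\text{ on }\calU^{-1}(z_i)\}\big|,\qquad
\Risk(h;\tbz)=\Risk\big(h;\tbz,h(\tbz)\big).
\]
As in \citet{MHS}, $\log$ has base $2$ and measurability is taken for granted.

\begin{defn}[Relaxed Robust Shattering Dimension]
A predictor $h$ \emph{certifies} an example $(x,y)$ if $h\equiv y$ on $\calU^{-1}(z)$ for some $z\in\calU(x)$. A labeling of a sequence of points is \emph{certifiable} if a single $h\in\calH$ certifies all the resulting examples. The dimension $d=\Rdim(\calH)$ is the largest length of a sequence all of whose labelings are certifiable.
\end{defn}

This is Definition~1 of \citet{MHS}, written out for $\calU^{-1}$. If $h$ certifies $(x,y)$, then $h(x)=y$, because $x\in\calU^{-1}(z)$. Hence $d\le\vc(\calH)$. We assume $d<\infty$, since otherwise there is nothing to prove.

Say that $h$ \emph{fails} on $(x,y)$ if $h\not\equiv y$ on $\calU(x)\cup\calU^{-1}(\calU)(x)$, and let $\OPT$ be the infimum over $h\in\calH$ of the probability of failure under $\calD$. Under the usual convention that $x\in\calU(x)$ for all $x$, we have $\calU(x)\subseteq\calU^{-1}(\calU)(x)$, and so
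\[
\OPT=\OPT_{\calU^{-1}(\calU)}.
\]
Remark~\ref{rem:reflexive} explains why the two quantities must be distinguished for other $\calU$.

\section{Main Results}

Given $(\bz,\by)$ and $\tbz$, the learner of \citet{MHS} labels $\tbz$ using any predictor in
\begin{align*}
\Delta_{\rm re}(\bz,\by,\tbz)&=\big\{h\in\calH:\Risk(h;\bz,\by)=\Risk(h;\tbz)=0\big\}&&\textsf{(Realizable)},\\
\Delta_{\rm ag}(\bz,\by,\tbz)&=\argmin_{h\in\calH}\ \max\big\{\Risk(h;\bz,\by),\ \Risk(h;\tbz)\big\}&&\textsf{(Agnostic)}.
\end{align*}
The following statements hold for all $\calH$, $\calU$, $\calD$, $n\ge1$ and $\delta\in(0,1)$.

\begin{thm}[Realizable]\label{thm:re}
With probability at least $1-\delta$, simultaneously for all $\bz\in\calU(\bx)$, $\tbz\in\calU(\tbx)$ and $\hat h\in\Delta_{\rm re}(\bz,\by,\tbz)$,
\[
\err_{\tbz,\tby}(\hat h)\le\frac{d\log(n+1)+\log(1/\delta)}{n}.
\]
\end{thm}

\begin{thm}[Agnostic]\label{thm:ag}
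With probability at least $1-\delta$, simultaneously for all $\bz\in\calU(\bx)$, $\tbz\in\calU(\tbx)$ and $\hat h\in\Delta_{\rm ag}(\bz,\by,\tbz)$,
\[
\err_{\tbz,\tby}(\hat h)\le2\,\OPT+\min\left\{32\sqrt{\frac{\vc(\calH)}n}+3\sqrt{\frac{\ln(4/\delta)}n},\ \ 4\sqrt{\frac{d\ln(n+1)+\ln(4/\delta)}{n}}\right\}.
\]
\end{thm}

These are Theorems~1 and~2 of \citet{MHS}, slightly strengthened. The original statements have $2n$ in place of $n+1$, and $3\,\OPT_{\calU^{-1}(\calU)}$ in the agnostic bound involving $d$. Theorem~\ref{thm:re} does not need the realizability assumption, whose only purpose is to make $\Delta_{\rm re}$ non-empty.

\begin{rem}\label{rem:reflexive}
The original agnostic proof tacitly uses $\calU(x)\subseteq\calU^{-1}(\calU)(x)$, and without this inclusion the original statement is false. Take $\calX=\{0,1\}$, $\calU(x)=\{1-x\}$, and $\calH=\{h\}$ with $h(0)=+1$ and $h(1)=-1$. Let $x=0$ always, with label $+1$ with probability $0.99$. Then $\OPT_{\calU^{-1}(\calU)}=0.01$ and both dimensions are $0$, but the test error tends to $0.99$. Our definition of $\OPT$ covers such cases and changes nothing when the inclusion holds.

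Alternatively, one can keep $\OPT_{\calU^{-1}(\calU)}$ for every $\calU$. To do so, replace $h(\tilde z_i)$, both in the output and in $\Risk(h;\tbz)$, by the value of $h$ at a fixed point of $\calU^{-1}(\tilde z_i)$. The proof below then applies with $\calU(x)$ dropped from the definition of failure.
\end{rem}

\section{Labelings vs.\ Subsamples}

The original analysis pools the $2n$ examples, splits them by a random permutation, and takes a union bound over the labelings that the learner could give them. These labelings are counted by a version of Sauer's lemma for the robust dimension, proved by a separate induction.

In the agnostic setting, the learner may be non-robust on a fraction $\eta\approx\OPT$ of the points. The count then acquires a factor $2^{2nH(\eta)}$, where $H$ is the binary entropy, and the error bound acquires a term $\sqrt{2\ln(2)H(\eta)}$. The last display of the proof in the arXiv version bounds this term by $\eta$. That step fails for every $\eta\in(0,1/2]$, since there $H(\eta)\ge2\eta$.

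The exponential count cannot be avoided. Let $\calX$ consist of disjoint pairs $\{x,x'\}$ with $\calU(x)=\calU(x')=\{x,x'\}$, and let $\calH$ contain all predictors that equal $+1$ on the primed points. No negative example is ever certified, so $d=0$. Yet on $2n$ distinct unprimed points, the predictors that are non-robust on at most $2\eta n$ of them produce $\binom{2n}{\le2\eta n}$ labelings.

We count subsamples instead. Negate the test labels, pair the $i$th training example with the $i$th test example, and choose at most one example from each pair. A predictor that is often robustly right in training and often robustly wrong in testing certifies many of these subsamples in full. But a random subsample has uniformly random labels, so it is rarely certifiable. Since only fully certified subsamples are counted, we never have to specify where the predictor is non-robust.

\section{Proofs}

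We first prove the inequality behind both theorems. For $h\in\calH$ and $i\in[n]$, let
\[
a_i(h)=\ind\{h\text{ certifies }(x_i,y_i)\},\qquad b_i(h)=\ind\{h\text{ certifies }(\tilde x_i,-\tilde y_i)\}.
\]
These indicators depend only on the clean samples.

We use the classical lemma of \citet{Sauer} and \citet{Shelah} in the form due to \citet{Pajor}: a set $F\subseteq\{\pm1\}^K$ shatters at least $|F|$ subsets of the finite set $K$. (This is clear if $|F|\le1$. Otherwise split $F$ into two non-empty parts according to a coordinate $i$, and induct. Neither part shatters a set containing $i$. The set $F$ shatters $S$ if either part does, and also $S\cup\{i\}$ if both do.)

\begin{lem}[Product inequality]\label{lem:product}
For every $p\in[0,1]$,
\[
\Ex\max_{h\in\calH}\prod_{i=1}^n\big(1-p+p\,a_i(h)+p\,b_i(h)\big)\le (n+1)^d .
\]
\end{lem}

\begin{proof}
Fix $K\subseteq[n]$. For $J\subseteq K$, let $\by^J$ be $(y_i)_{i\in K}$ with the entries in $J$ negated. Then
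\begin{align*}
\Ex\max_h\prod_{i\in K}\big(a_i(h)+b_i(h)\big)
&\le\sum_{J\subseteq K}\Ex\max_h\prod_{i\in K\setminus J}a_i(h)\prod_{i\in J}b_i(h)\\
&=\sum_{J\subseteq K}\Pr\big[\by^J\text{ is a certifiable labeling of }(x_i)_{i\in K}\big]\\
&=\Ex\,\big|\{\text{certifiable labelings of }(x_i)_{i\in K}\}\big|\ \le\ (n+1)^d.
\end{align*}
The first step expands the product. The second exchanges $(x_i,y_i)$ with $(\tilde x_i,\tilde y_i)$ for $i\in J$, which preserves the joint law. The third holds because $\by^J$ runs through every labeling exactly once. The last is Sauer's lemma: by the definition of $d$, the certifiable labelings shatter only sets of size at most $d$, and there are at most $(n+1)^d$ such sets.

Now let $K$ contain each index independently with probability $p$. The product in the statement equals $\Ex_K\prod_{i\in K}(a_i(h)+b_i(h))$, and $\max_h\Ex_K\le\Ex_K\max_h$.
\end{proof}

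Two observations connect the lemma to the learner. For all $h\in\calH$, $\bz\in\calU(\bx)$ and $\tbz\in\calU(\tbx)$,
\begin{equation}\label{eqn:link}
\frac1n\sum_{i}\big(1-a_i(h)\big)\le\Risk(h;\bz,\by),
\qquad
\err_{\tbz,\tby}(h)\le\Risk(h;\tbz)+\frac1n\sum_i b_i(h).
\end{equation}
Indeed, if $h\equiv y_i$ on $\calU^{-1}(z_i)$, then $z_i$ witnesses $a_i(h)=1$. If $h(\tilde z_i)=-\tilde y_i$ and $h\equiv h(\tilde z_i)$ on $\calU^{-1}(\tilde z_i)$, then $\tilde z_i$ witnesses $b_i(h)=1$.

\subsection{Realizable Setting}

\begin{proof}[Proof of Theorem~\ref{thm:re}]
For any perturbations and any $\hat h\in\Delta_{\rm re}(\bz,\by,\tbz)$, \eqref{eqn:link} gives $a_i(\hat h)=1$ for all $i$ and $\sum_ib_i(\hat h)\ge n\,\err_{\tbz,\tby}(\hat h)$. Hence
\[
2^{\,n\,\err_{\tbz,\tby}(\hat h)}\le\max_{h\in\calH}\prod_{i=1}^n\big(a_i(h)+b_i(h)\big).
\]
By Lemma~\ref{lem:product} with $p=1$ and Markov's inequality, the right side is at most $(n+1)^d/\delta$ with probability at least $1-\delta$. Take logarithms.
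\end{proof}

\subsection{Agnostic Setting}

The term involving $\vc(\calH)$, and only that term, uses the following non-robust inequality. The original proof quotes it too. Appendix~\ref{app:vc} recalls its standard proof.

\begin{fact}[VC inequality]\label{fact:vc}
For $t>0$, with probability at least $1-e^{-nt^2}$, every $h\in\calH$ satisfies $\err_{\tbx,\tby}(h)-\err_{\bx,\by}(h)\le32\sqrt{\vc(\calH)/n}+t$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:ag}]
Put $t=\sqrt{\ln(4/\delta)/n}$, and define
\[
g_i(h)=a_i(h)+b_i(h)-1\in\{-1,0,1\},\qquad G=\max_{h\in\calH}\frac1n\sum_ig_i(h).
\]
Fix $h^*\in\calH$ with failure probability at most $\OPT+t/4$. By Hoeffding's inequality, except with probability $2e^{-2n(3t/4)^2}\le\delta/2$, it fails on at most a fraction $\OPT+t$ of each sample. An example on which $h^*$ does not fail contributes to neither $\Risk(h^*;\bz,\by)$ nor $\Risk(h^*;\tbz)$, whatever the perturbations. So both risks are at most $\OPT+t$ for $h^*$, and therefore for every $\hat h\in\Delta_{\rm ag}(\bz,\by,\tbz)$. Adding the two inequalities in \eqref{eqn:link} gives
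\begin{equation}\label{eqn:master}
\err_{\tbz,\tby}(\hat h)\le2\,\OPT+2t+G.
\end{equation}

\medskip\noindent\textbf{VC Guarantee.}
A certified example is classified according to its label, so $a_i(h)\le\ind\{h(x_i)=y_i\}$ and $b_i(h)\le\ind\{h(\tilde x_i)\ne\tilde y_i\}$. By Fact~\ref{fact:vc}, except with probability $\delta/4$,
\[
G\le\max_h\big(\err_{\tbx,\tby}(h)-\err_{\bx,\by}(h)\big)\le32\sqrt{\vc(\calH)/n}+t.
\]

\medskip\noindent\textbf{Refined Guarantee.}
Define $p>0$ by $np^2=d\ln(n+1)+\ln(4/\delta)$. We claim that $G\le2p$ except with probability $\delta/4$. Since $G\le1$, we may assume $p\le1/2$. We have $u-u^2\le\ln(1+u)$ for $|u|\le1/2$. So by Lemma~\ref{lem:product} and Markov's inequality, except with probability $\delta/4$,
\[
npG-np^2\le\ln\max_h\prod_{i=1}^n\big(1+p\,g_i(h)\big)\le\ln\frac{4(n+1)^d}{\delta}=np^2.
\]
This proves the claim. Substituting the two bounds on $G$ into \eqref{eqn:master} and using $t\le p$ gives the theorem. The exceptional probabilities sum to at most $\delta$.
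\end{proof}

\section{Discussion}

\paragraph{Related Work}
The learner and the dimension are due to \citet{MHS}. So are the passage from perturbed to clean examples behind \eqref{eqn:link}, the comparison with $h^*$, and the use of Fact~\ref{fact:vc}. Lemma~\ref{lem:product} replaces the rest of their analysis. \citet{Palumbo} extend their approach to learners that may reject.

The ingredients of Lemma~\ref{lem:product} are classical. Exchanging examples between two samples goes back to \citet{VC}, and the case $p=1$ is a moment form of the double-sampling bound of \citet{BEHW}. Counting dichotomies to bound the chance of fitting random labels appears in \citet{Cover}. Passing to a small random subsample that misses all exceptional points is a device used by \citet{CS} in geometry and by \citet{KL} in learning with errors.

The examples certified by a predictor form a partial concept in the sense of \citet{AHHM}, and $d$ is the VC dimension of the resulting class. \citet{AHM} used partial concepts in robust learning. \citet{BCT} proved an $\varepsilon$-net theorem for them, which is a close relative of Theorem~\ref{thm:re}.

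Recent agnostic bounds for partial classes go through \emph{disambiguation}, which replaces the class by a small class of total functions. A plain union bound over the disambiguation of size $n^{O(d\log n)}$ from \citet{AHHM} costs one logarithm more than our bound on $G$. \citet{AHMW} construct approximate disambiguations whose size does not depend on $n$. By chaining over these, \citet{Zou} shows that the best partial concept agrees with $n$ random signs in at most $n/2+O(\sqrt{dn})$ places in expectation. This is the closest result to our agnostic estimate. It is sharper by a logarithmic factor and has a considerably longer proof. What we add is the elementary argument, and we do not claim a better rate than these tools give.

\paragraph{Open Problems}
Can an argument as short as that of Lemma~\ref{lem:product} bound $G$ without the factor $\ln(n+1)$? It would merge the two terms of Theorem~\ref{thm:ag}, and for $\calU(x)=\{x\}$ it would prove Fact~\ref{fact:vc}, up to constants, without chaining.

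\appendix
\section{The Classical VC Inequality}\label{app:vc}

This is the chaining argument of \citet{Dudley}. For $A\subseteq\mathbb R^n$ finite and $\sigma$ uniform in $\{\pm1\}^n$, write $w(A)=\Ex\max_{f\in A}\langle\sigma,f\rangle$. We use two standard inequalities \citep[Sections~2.5 and~6.1]{BLM}. First, $w(A)\le r\sqrt{2\ln|A|}$ if all vectors in $A$ have Euclidean norm at most $r$. Second, if $Z$ is a function of $m$ independent variables, each of which can change it by at most $c$, then $\Pr[Z>\Ex Z+t]\le e^{-2t^2/(mc^2)}$.

\begin{proof}[Proof of Fact~\ref{fact:vc}]
Let $v=\vc(\calH)<\infty$ and $Z=\max_h(\err_{\tbx,\tby}(h)-\err_{\bx,\by}(h))$. Taking $m=2n$ and $c=1/n$ gives $\Pr[Z>\Ex Z+t]\le e^{-nt^2}$. Write the loss as $(1-yh(x))/2$ and exchange the $i$th training and test examples when $\sigma_i=-1$. This gives $\Ex Z\le\Ex\,w(F)/n$, where $F=\{h(\bx):h\in\calH\}$. It remains to show $w(F)\le32\sqrt{vn}$, which is trivial if $v=0$.

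Let $F_j\subseteq F$ be a maximal set whose members pairwise differ in more than $4^{-j}n$ coordinates. Then $|F_0|=1$, and $F_j=F$ for large $j$. For $j\ge1$ write $|F_j|=e^{sv}$, and draw $k=\lceil2\cdot4^jsv\rceil$ independent uniform coordinates. With positive probability they separate all members of $F_j$, since $\binom{|F_j|}2e^{-k/4^j}<1$. Sauer's lemma then gives $e^{sv}\le\binom{k+v}{v}\le(e(1+k/v))^v$. Thus $e^s\le2e\,4^j(1+s)\le e\,4^{j+1}e^{s/2}$, so $s\le8j$.

By maximality, each member of $F_j$ lies within Euclidean distance $2^{2-j}\sqrt n$ of a member of $F_{j-1}$. Hence $w(F_j)\le w(F_{j-1})+2^{2-j}\sqrt{16jvn}$. Since $w(F_0)=0$ and $\sum_{j\ge1}2^{-j}\sqrt j\le2$, summing over $j$ gives $w(F)\le32\sqrt{vn}$.
\end{proof}

\end{document}
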